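# Cross-Fitted Multi-Layer Kernel Machines: Self-Tuned Ridge Regression with a Universal Risk Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-layer kernel machines are trained by a cross-fitting algorithm in which each layer descends the squared loss on its own fold of the data. The layers then have no common objective, and we ask what estimator the algorithm computes. We answer this question for the gradient flow of a machine with one kernel layer followed by linear layers. Although no penalty is imposed and the weights diverge, the fitted function converges, and its limit is exactly a kernel ridge regression estimate. The penalty is set by the disagreement among the folds. For a class of kernels that includes the Matérn kernels, we find the limit law of $\sqrt n$ times the excess risk. With $L$ layers, it is an explicit multiple of the gap between the two smallest of $L$ standard normal variables, and it does not depend on the kernel or the dimension. Cross-fitting thus makes consistent a machine that would otherwise interpolate the noise, but its limit is not minimax optimal. We also show that it creates a first-order bias, whose law we determine.

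## 1 Introduction

Suppose that we observe $n$ independent pairs $(x_i,y_i)$ from the model
$$y_i=f^*(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the errors have mean zero and variance $\sigma^2$, and $f^*$ lies in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $K$. Kernel ridge regression (KRR) minimizes the mean squared error plus $\lambda\|f\|_{\mathcal H}^2$. If the eigenvalues of the kernel decay as $k^{-s}$ with $s>1$, then a penalty of order $n^{-s/(s+1)}$ gives an excess risk of the same order, which is minimax optimal (Caponnetto and De Vito, 2007). Some regularization is needed: for Matérn kernels, the unpenalized interpolant is inconsistent (Haas et al., 2023).

Dai and Zhong (2024) introduced the multi-layer kernel machine (MLKM) and a training algorithm called Alternating Direction Descent with Subsamples (ADDS). For a machine with $L$ layers, ADDS divides the sample into $L$ folds and updates each layer on its own fold. It does so for the $L$ cyclic assignments of folds to layers and averages the results. The splitting is intended to reduce bias, as in Chernozhukov et al. (2018). However, their rate theorem concerns the global minimizer of the empirical risk, and their optimization theorem concerns gradient descent without splitting. Neither describes ADDS, in which the layers minimize different losses and therefore play a game.

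In this paper, we determine the outcome of this game for a zero-initialized kernel layer followed by linear layers, trained in continuous time without a penalty or a stopping rule. Each of the $L$ runs converges to a KRR estimate. In $L-1$ runs the penalty has order $n^{-1/2}$, and in the remaining run it has order $n^{-s/2}$. The averaged estimator satisfies
$$\sqrt n\,\|\widehat f-f^*\|_{L^2}^2\ \Rightarrow\ \sigma\|f^*\|_{L^2}\,L^{-3/2}\,(Z_{(2)}-Z_{(1)}),$$
where $Z_{(1)}<Z_{(2)}$ are the two smallest of $L$ independent standard normal variables. We also show that linear functionals of $\widehat f$ acquire a bias of the same order as their standard error.

This mechanism differs from the familiar forms of implicit regularization. Early stopping approximates ridge regression (Raskutti et al., 2014; Ali et al., 2019), and geometric averaging of iterates reproduces it (Neu and Rosasco, 2018). In both cases the user selects the amount of regularization. We use an averaging representation like that of Neu and Rosasco, but here the averaging weights are generated by the dynamics. Diverging weights also select a regularized solution in classification (Lyu and Li, 2020), where the training loss tends to zero. In ADDS they diverge because splitting breaks the conservation laws of Arora et al. (2018) and Du et al. (2018).

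Training different parameters on different splits also occurs in first-order architecture search (Liu et al., 2019). Oymak et al. (2021) give generalization bounds for the associated bilevel problem, whereas we study the dynamics themselves. The equation that determines our penalty sets a held-out calibration slope equal to one. This criterion goes back to Copas (1983), and the variability of data-driven shrinkage was documented by Van Calster et al. (2020). We know of no earlier convergence theorem or risk law for layerwise cross-fitting.

Section 2 defines the machine and its flow. Section 3 gives the risk law and the limit of the flow, and Section 4 treats linear functionals. Section 5 concludes. All proofs are in the Appendix.

## 2 Cross-Fitted Kernel Machines

### 2.1 Machines with linear upper layers

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H$, and let $K_x=K(x,\cdot)$. Fix $L\ge2$ and widths $D_2\ge\dots\ge D_{L+1}=1$. We consider
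$$f(x)=W_L\cdots W_2W_1K_x,\qquad W_1:\mathcal H\to\mathbb R^{D_2},\quad W_l\in\mathbb R^{D_{l+1}\times D_l}\ \ (l\ge2).$$
This is an MLKM with the exact feature map of $K$ in its first layer and the linear kernel in the others. We initialize with $W_1=0$ and $W_lW_l^\top=a_l(0)^2I$ for $l\ge2$, where the $a_l(0)$ are arbitrary fixed positive numbers.

### 2.2 The ADDS flow

Split the sample, independently of the data, into folds $\mathcal I_1,\dots,\mathcal I_L$ of size $n/L$. Define
$$\Sigma_l=\frac Ln\sum_{i\in\mathcal I_l}K_{x_i}\otimes K_{x_i},\qquad b_l=\frac Ln\sum_{i\in\mathcal I_l}y_iK_{x_i},\qquad r_l(f)=b_l-\Sigma_lf.$$
Let $\mathrm{Loss}_l$ be half the mean squared error on $\mathcal I_l$. In rotation $j$, the ADDS flow is
$$\dot W_l=-\nabla_{W_l}\mathrm{Loss}_{j+l-1},\qquad l=1,\dots,L,$$
with fold indices taken modulo $L$. For fixed data and a fixed time horizon, this is the limit of the ADDS iterates as the step size vanishes and the number of first-layer random features grows.

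Take $j=1$. Define unit vectors $\mathbf e_L=1$ and $\mathbf e_{l-1}=W_l(0)^\top\mathbf e_l/a_l(0)$. Substitution and uniqueness of solutions show that
$$W_1=\mathbf e_1\otimes v,\qquad W_l=W_l(0)+(a_l-a_l(0))\,\mathbf e_l\mathbf e_{l-1}^\top,\qquad f=av,\quad a=\prod_{l\ge2}a_l,$$
where $v(0)=0$ and
$$\dot v=a\,r_1(f),\qquad \dot a_l=\langle v,r_l(f)\rangle\prod_{k\ge2,\,k\ne l}a_k. \tag{1}$$

### 2.3 Weight decay through cross-fitting

Define the calibration residual on fold $l$ by
$$\mathcal C_l(f)=\langle f,r_l(f)\rangle=\frac Ln\sum_{i\in\mathcal I_l}f(x_i)\,[y_i-f(x_i)].$$
It vanishes when the least-squares slope of $y$ on $f(x)$, without intercept, equals one on that fold. By (1),
$$\frac{d}{dt}\|v\|^2=2\mathcal C_1(f),\qquad \frac{d}{dt}a_l^2=2\mathcal C_l(f). \tag{2}$$
Since $\mathcal C_l\le\max_iy_i^2/4$, the flow exists for all time and $\|v\|^2=O(t)$. While $a>0$,
$$\dot f=a^2\,[r_1(f)-\Lambda f],\qquad \Lambda=-\frac1{a^2}\sum_{l\ge2}\frac{\mathcal C_l(f)}{a_l^2}. \tag{3}$$
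Hence ADDS is a kernel gradient flow on the first fold with a weight decay $\Lambda$, of either sign, that is controlled by the other folds.

For comparison, suppose that all layers use the same data. Then (2) conserves $a_l^2-\|v\|^2$, so $a\ge a(0)$ and the loss decreases at rate at least $a(0)^2\|r_1(f)\|^2$. Since $f$ stays in the span of the $K_{x_i}$, it converges to the minimum-norm least-squares fit. For a Matérn kernel, this is the inconsistent interpolant.

## 3 Statistical Estimation

### 3.1 Definitions

Let $\Sigma=\mathbb E[K_X\otimes K_X]$. For a positive operator $M$, write $\|f\|_M^2=\langle f,Mf\rangle$. The excess risk is
$$\mathcal R(f)=\|f-f^*\|_{L^2}^2=\|f-f^*\|_\Sigma^2.$$
We make the following assumptions.

- **(A1)** The $x_i$ are i.i.d. The errors are i.i.d., centered and independent of the $x_i$, with $\sigma>0$ and a finite fourth moment.
- **(A2)** The kernel is bounded, and $\Sigma$ is injective with $k$th eigenvalue of order $k^{-s}$, where $s>1$. Also, $\sup_x\|(\Sigma+\lambda)^{-1/2}K_x\|^2\le C\lambda^{-1/s}$ for $0<\lambda\le1$.
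- **(A3)** The function $f^*$ is a fixed nonzero element of $\mathcal H$.

Condition (A2) holds for Matérn kernels on a bounded Lipschitz domain in $\mathbb R^d$ when the design density is bounded above and away from zero. There $\mathcal H$ is a Sobolev space of order $q>d/2$ and $s=2q/d$. The last bound follows from the interpolation inequality $\|g\|_\infty\le C\|g\|_{L^2}^{1-1/s}\|g\|^{1/s}$.

Let $\widehat f^{(j)}$ be the limit of the fitted function in rotation $j$ as $t\to\infty$, and let $\widehat f=L^{-1}\sum_j\widehat f^{(j)}$. Let $Z_1,\dots,Z_L$ be independent standard normal variables, with order statistics $Z_{(1)}<\dots<Z_{(L)}$.

### 3.2 Convergence rates of estimation

**Theorem 1.** *Under (A1)–(A3), the estimator $\widehat f$ exists with probability tending to one, and*
$$\sqrt n\,\mathcal R(\widehat f)\ \Rightarrow\ \frac{\sigma\|f^*\|_{L^2}}{L^{3/2}}\,(Z_{(2)}-Z_{(1)}).$$

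Two remarks are in order. First, the limit involves neither the kernel nor the initial scales. For two layers it has the half-normal law of $\frac12\sigma\|f^*\|_{L^2}|Z_1|$. Second, the limit is almost surely positive. The risk therefore has exact order $n^{-1/2}$ at every nonzero $f^*\in\mathcal H$, however smooth. This is slower than the minimax rate $n^{-s/(s+1)}=n^{-2q/(2q+d)}$.

### 3.3 Convergence of the optimization phase

The limit of each rotation is governed by
$$\xi_l=\frac Ln\sum_{i\in\mathcal I_l}f^*(x_i)\epsilon_i,\qquad \Delta_j=\min_{l\ne j}\xi_l-\xi_j.$$
In the absence of ties, exactly one $\Delta_j$ is positive.

**Theorem 2.** *Under (A1)–(A3), the following holds for every rotation $j$ with probability tending to one. The fitted function converges in $\mathcal H$ to a KRR estimate on fold $j$,*
$$\widehat f^{(j)}=(\Sigma_j+\widehat\lambda_j)^{-1}b_j,\qquad\text{where }\ \widehat\lambda_j>0\ \text{ and }\ \min_{l\ne j}\mathcal C_l(\widehat f^{(j)})=0.$$
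*The weights diverge, with $\|W_1(t)\|^2/t\to2\widehat\lambda_j\|\widehat f^{(j)}\|^2$. Moreover:*

1. *If $\Delta_j<0$, then $\widehat\lambda_j=(1+o_p(1))\,|\Delta_j|/\|f^*\|^2$ and $\mathcal R(\widehat f^{(j)})=o_p(n^{-1/2})$.*
2. *If $\Delta_j>0$, then $\widehat\lambda_j\asymp(n\Delta_j)^{-s}$ and $\mathcal R(\widehat f^{(j)})=(1+o_p(1))\,\Delta_j$.*

We add three remarks. First, the convergence in $t$ is exact at a finite sample size. The limit $n\to\infty$ enters only through the probability of the event and the two expansions.

Second, the two cases have a simple explanation. In the relevant range, the KRR estimate $f_\lambda$ on fold $j$ satisfies
$$\min_{l\ne j}\mathcal C_l(f_\lambda)\approx\Delta_j+\lambda\|f^*\|^2-\mathcal R(f_\lambda).$$
A negative $\Delta_j$ is cancelled by shrinkage. A positive $\Delta_j$ can be cancelled only by fitting noise until the risk equals $\Delta_j$. This is why the kernel disappears from Theorem 1.

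Finally, we outline the proof. The difficulty is that (1) is not the gradient flow of a common loss. We express $f$ through the history of a scalar running penalty $p(t)$. A barrier argument bounds $p$ from below, and a Lyapunov function brings the risk down to order $n^{-1/2}$ up to logarithms. A comparison of the states at the upper and lower limits of $p$ then shows that these limits coincide.

## 4 Statistical Inference

We next consider linear functionals of $\widehat f$. Bars denote averages over $l=1,\dots,L$.

**Theorem 3.** *Under (A1)–(A3), for every fixed $g\in\mathcal H$,*
$$\langle\widehat f-f^*,g\rangle_{L^2}=\frac1n\sum_{i=1}^ng(x_i)\epsilon_i-\frac{\langle g,f^*\rangle}{\|f^*\|^2}\,(\bar\xi-\xi_{(1)})+o_p(n^{-1/2}).$$
*Consequently, with $Z_0$ a further independent standard normal variable,*
$$\sqrt n\,\langle\widehat f-f^*,g\rangle_{L^2}\ \Rightarrow\ \sigma\|g\|_{L^2}Z_0-\sqrt L\,\sigma\|f^*\|_{L^2}\frac{\langle g,f^*\rangle}{\|f^*\|^2}\,(\bar Z-Z_{(1)}).$$

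The second term is the shrinkage caused by penalties of order $n^{-1/2}$. It has the same sign in $L-1$ of the rotations, so averaging does not remove it. Its mean is proportional to $\sqrt L\,\mathbb E\max_lZ_l$ and grows with the depth. For $g=f^*$, the expansion reduces to $\xi_{(1)}$, so the estimator follows the most pessimistic fold. For these machines, splitting the data across layers is therefore itself a source of first-order bias.

## 5 Conclusion

We have shown that layerwise cross-fitting turns an unpenalized kernel machine into KRR with a penalty determined by held-out calibration. This prevents interpolation, and it fixes the excess risk at order $n^{-1/2}$.

The theorems concern linear upper layers, the stated initialization, and the continuous-time flow run to convergence. They do not cover nonlinear upper layers, a fixed step size, or early stopping. The analogue of (2) holds for all positively homogeneous feature maps, including ReLU features, so it is natural to ask whether the risk law extends to those machines.

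## Appendix: Proofs

By symmetry, we take $j=1$ and write $\Delta=\Delta_1$. All statements hold on an event whose probability tends to one. The constants $c,C>0$ and the $o(\cdot)$ terms are uniform in $t$, and $X\lessapprox Y$ means $X\le Y\log^Cn$. By the central limit theorem, the gaps $|\xi_l-\xi_{l'}|$ have exact order $n^{-1/2}$ in probability. We may therefore treat every $o(n^{-1/2})$ term as negligible relative to each gap.

### A.1 Concentration

Set $\delta=\min(s-1,1)/8$ and
$$p_0=(\sqrt n\log n)^{-s},\qquad p_1=n^\delta p_0,\qquad h=n^{-1/2-\delta/s},\qquad \omega=\sqrt{(\log n)/n}.$$
Then $p_0\ll p_1\ll n^{-s/(s+1)}\ll h\ll n^{-1/2}$, with polynomial gaps, and $p_1^{-1/s}/n=h\log n$.

Write $A=\Sigma_1$, $\zeta_l=b_l-\Sigma_lf^*$ and $\|z\|_0^2=\|z\|_A^2+p_0\|z\|^2$. Let $P_\mu$ be the spectral projection of $A$ onto $[0,\mu]$. Let $(\mu_k,\psi_k)$ be the eigenpairs of $A$ with $\mu_k>0$, and put $w_k=\langle b_1,\psi_k\rangle^2/\mu_k$. Divide the indices into the head $H=\{k:\mu_k>h\}$ and the tail $T=\{k:\mu_k\le h\}$.

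The *filter* of $f=u(A)b_1$ is $F(\mu)=\mu u(\mu)$. We abbreviate $\sum_{k\in H}w_kF(\mu_k)$ as $\sum_HwF$, and similarly for other sums. Thus $\|f\|_A^2=\sum wF^2$ and $\|f\|^2=\sum wF^2/\mu$. Define
$$F_\lambda(\mu)=\frac{\mu}{\mu+\lambda},\qquad V(\lambda)=\sum_TwF_\lambda^2,\qquad f^\circ=A^{-1}(I-P_h)b_1.$$

**Lemma 1.** *For every fold $l$, the following hold.*

*(a) For all $z,z'\in\mathcal H$,*
$$|\langle z,(\Sigma_l-\Sigma)z'\rangle|\lessapprox n^{-1/4}\|z\|_0\|z'\|_0,\qquad |\langle z,\zeta_l\rangle|\lessapprox n^{-1/4}\|z\|_0.$$

*(b) We have $\|f^\circ-f^*\|+\|P_{n^{-1/4}}f^\circ\|=o(1)$, $\ \|f^\circ-f^*\|_0^2\le Ch$, and $\mathcal C_l(f^\circ)=\xi_l-\xi_1+o(n^{-1/2})$.*

*(c) Uniformly for $\lambda\in[p_0,p_1]$, we have $V(\lambda)\asymp\sum_TwF_\lambda^2(1-F_\lambda)\asymp\lambda^{-1/s}/n$.*

*Proof.* (a) We use the operator Bernstein inequality (Minsker, 2017). Let $Y_1,\dots,Y_N$ be i.i.d. centered self-adjoint operators with $\|Y_i\|\le U$ and $\mathbb EY_i^2\preceq M$. With probability $1-\eta$, their average has norm at most $C(U\beta/N+\sqrt{\|M\|\beta/N})$, where $\beta=\log(C\operatorname{tr}M/(\eta\|M\|))$.

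Apply this to the centered outer products of $(\Sigma+p_0)^{-1/2}K_{x_i}$, with $U=C\sqrt n\log n$ and $M=U\Sigma(\Sigma+p_0)^{-1}$. It follows that $\Sigma_l+\lambda$ and $\Sigma+\lambda$ agree as quadratic forms up to a factor $1+o(1)$ for all $\lambda\ge p_0$, and that the first bound holds.

Now let $\chi$ be $\zeta_l$, or $(\Sigma_l-\Sigma)g$ for a fixed $g\in\mathcal H$. By (A2), $\mathbb E\|(\Sigma+\lambda)^{-1/2}\chi\|^2\le C\lambda^{-1/s}/n$. Markov's inequality gives
$$\|(A+\lambda)^{-1/2}\chi\|^2\lessapprox\lambda^{-1/s}/n,\qquad\lambda\in\{p_0,p_1,h\}, \tag{4}$$
which includes the second bound. Second moments also give
$$\|\zeta_l\|+\|\Sigma_l-\Sigma\|=O_p(n^{-1/2}). \tag{5}$$

(b) We have $f^\circ-f^*=A^{-1}(I-P_h)\zeta_1-P_hf^*$. By (4), the first term has squared $A$-norm $o(h)$, and hence $\mathcal H$-norm $o(1)$. The second has squared $A$-norm at most $h\|f^*\|^2$. For any $g\in\mathcal H$,
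$$\|P_\mu f^*\|\le\|f^*-\Sigma g\|+(\mu+\|A-\Sigma\|)\|g\|.$$
The range of $\Sigma$ is dense, so $\|P_{n^{-1/4}}f^*\|=o(1)$. This proves the norm bounds. Since $\mathcal C_1(f^\circ)=0$, the last claim follows from (5) and the identity
$$\mathcal C_l(f)-\mathcal C_1(f)=\langle f,\ \zeta_l-\zeta_1+(A-\Sigma_l)(f-f^*)\rangle. \tag{6}$$

(c) Let $\gamma_k\in[0,1]$ be the value at $\mu_k$ of either $F_\lambda^2$ or $F_\lambda^2(1-F_\lambda)$. By (a) and the min–max principle, at least $c\lambda^{-1/s}$ of the $\mu_k$ lie in $[\lambda,C\lambda]$. Also, $\sum\gamma_k\le2\operatorname{tr}A(\Sigma+\lambda)^{-1}\le C\lambda^{-1/s}$. Hence $\sum_T\gamma_k\asymp\lambda^{-1/s}$.

Write $w_k=(\sqrt{\mu_k}\langle f^*,\psi_k\rangle+\eta_k)^2$. Given the design, the $\eta_k$ are $\sqrt{L/n}$ times the coordinates of the first fold's error vector in an orthonormal system. Thus $\sum_T\gamma_k\eta_k^2$ has mean $L\sigma^2\sum_T\gamma_k/n$ and variance at most $C\sum_T\gamma_k/n^2$. By Chebyshev's inequality, it has order $\lambda^{-1/s}/n$ simultaneously on a dyadic grid in $[p_0,p_1]$. This extends to the whole interval because doubling $\lambda$ changes $\gamma_k$ by a bounded factor. The signal part is at most $h\|f^*\|^2=o(\lambda^{-1/s}/n)$, and the triangle inequality completes the proof. ∎

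**Lemma 2.** *Let $\chi$ be $\zeta_l$ with $l\ge2$, or $(\Sigma_l-\Sigma)g$ with $l\ge1$ and $g$ fixed. Suppose that $P_{p_1}z=P_{p_1}u(A)b_1$, where $u$ is continuous, vanishes at infinity, and has total variation at most $\kappa/p_0$. Then, uniformly in $z$, $u$ and $\kappa$,*
$$\|z\|_0\lessapprox\|z\|_A+\kappa n^{-1/4},\qquad|\langle z,\chi\rangle|\le n^{-1/4-c}\,(\|z\|_A+\kappa n^{-1/4}).$$

*Proof.* We have $p_0\|z\|^2\le\|z\|_A^2+\kappa^2\|P_{p_0}b_1\|^2/p_0$, and (4) gives $\|P_{p_0}b_1\|^2\lessapprox p_0n^{-1/2}$. This proves the first bound.

By (4), $|\langle(I-P_{p_1})z,\chi\rangle|\lessapprox\sqrt h\,\|z\|_A$ and $\|P_{p_1}\chi\|\lessapprox\sqrt{p_1}\,n^{-1/4}$. Summation by parts gives
$$|\langle P_{p_1}z,\chi\rangle|\le\frac{\kappa}{p_0}\max_{\mu\le p_1}|\langle\chi,P_\mu(Af^*+\zeta_1)\rangle|.$$
The term involving $Af^*$ is at most $p_1\|f^*\|\|P_{p_1}\chi\|$.

For the other term, condition on everything except the first fold's errors. Then $\chi$ is fixed, and the $\langle\zeta_1,\psi_k\rangle$ are centered and uncorrelated, with variances $L\sigma^2\mu_k/n$. The Rademacher–Menshov inequality bounds the expected maximal squared partial sum of $N$ such variables by $C\log^2(2N)$ times the sum of their variances. Hence this term is $\lessapprox\sqrt{p_1/n}\,\|P_{p_1}\chi\|$. Altogether,
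$$|\langle P_{p_1}z,\chi\rangle|\lessapprox\kappa n^{\delta-1/4}(\sqrt{p_1}+n^{-1/2})\le\kappa n^{-1/2-c},$$
by the choice of $\delta$. ∎

For $l\ge2$, $f=u(A)b_1$ and $z=f-f^\circ$, expanding the quadratic $\mathcal C_l$ gives
$$\mathcal C_l(f)=\mathcal C_l(f^\circ)+\langle f^\circ,r_1(f)\rangle-\|z\|_A^2+E_l(z), \tag{7}$$
where
$$\langle f^\circ,r_1(f)\rangle=\sum_Hw(1-F),\qquad\|z\|_A^2=\sum_Hw(1-F)^2+\sum_TwF^2,$$
$$E_l(z)=\langle z,\Xi_l\rangle+\langle z,(A-\Sigma_l)z\rangle,\qquad\Xi_l=\zeta_l+(A-\Sigma_l)f^*+(A-2\Sigma_l)(f^\circ-f^*).$$
By Lemma 1, the last part of $\Xi_l$ contributes at most $C\sqrt h\|z\|_0$ to $|\langle z,\Xi_l\rangle|$. Hence Lemma 2 also holds with $\chi=\Xi_l$.

### A.2 The running penalty

Let $t_*\le\infty$ be the first zero of $a$. For $0<t<t_*$, define
$$\tau=\int_0^ta^2\,dt,\qquad m=\int_0^ta\,dt,\qquad p=\frac1{am}.$$
With primes denoting derivatives in $\tau$, equations (1) and (3) give
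$$f'=r_1(f)-\Lambda f,\qquad v'=m'b_1-Av,\qquad m'=pm,\qquad p'=p(\Lambda-p).$$
Solving for $v$ and using $f=v/(mp)$, we obtain
$$f=\frac{\varphi(A)b_1}{p},\qquad\varphi(\mu)=1-\mu\int_0^\infty e^{-\mu\alpha}S(\alpha)\,d\alpha. \tag{8}$$
Here $S(\alpha)=m(\tau-\alpha)/m(\tau)=\exp(-\int_{\tau-\alpha}^\tau p)$ for $\alpha<\tau$, and $S(\alpha)=0$ otherwise.

The function $\varphi$ is the Laplace transform of the law with survival function $S$, so it decreases from $1$ to $0$. The choice $S(\alpha)=e^{-\lambda\alpha}$ would give $\varphi(\mu)=\lambda/(\mu+\lambda)$.

Whenever $p\ge p_0$, Lemma 2 applies to $z=f-f^\circ$ with $\kappa=1$. For $l\ge2$, it follows that
$$|E_l(z)|\le n^{-c}(\|z\|_A^2+n^{-1/2}),\qquad\mathcal C_l(f)\le\langle f^\circ,r_1(f)\rangle-\tfrac12\|z\|_A^2+\omega. \tag{9}$$

**Lemma 3.** *We have $p(t)>p_0$ for all $0<t<t_*$.*

*Proof.* Let $a_{\min}=\min_{l\ge2}a_l$, and define
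$$\Psi=\int_0^{a_{\min}^2}\prod_{l\ge2}(a_l^2-y)^{1/2}\,dy\ \ge\ \frac{2}{L+1}\,a\,a_{\min}^2.$$
This function is nondecreasing in each $a_l^2$, and its derivative under a common shift of all the $a_l^2$ equals $a$. By (2), its upper right derivative in $t$ is at most $2a\max_{l\ge2}\mathcal C_l$. Therefore (1) and (9) show that, until $p$ first reaches $p_0$,
$$\frac{2}{L+1}\,a\,a_{\min}^2\le\Psi(0)+2\langle f^\circ,v\rangle+2\omega m. \tag{10}$$

We first control the initial phase. We claim that there are constants $c_1,C_1$ such that, for $t\le c_1/\omega$,
$$\|v\|\le C_1,\qquad\big|a_l^2-a_l(0)^2-\|v\|^2\big|\le a_l(0)^2/2\quad(l\ge2). \tag{11}$$
While (11) holds, $c\le a\le C_2$, where $C_2$ depends on $C_1$. Take $c_1=1/C_2$. Then $\omega m\le1$ and $p\ge\omega/C_2>p_0$.

Inequality (10) now gives $(1+\|v\|)^{L+1}\le C(1+\|v\|)$, with $C$ independent of $C_1$. So $\|v\|\le C_1/2$ if $C_1$ is large. By (5) and (6), $\mathcal C_l-\mathcal C_1=o(\omega)$, so (2) makes the second left-hand side in (11) equal to $o(1)$. Both inequalities improve, and the claim follows by continuity.

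Suppose that $p$ first reaches $p_0$ at a time $t_0<t_*$. Then $t_0>c_1/\omega$, so $m(t_0)\ge c/\omega$. At this time, put $O=\sum_Hw(F-1)_+$, and note that $\langle f^\circ,f\rangle\le\|f^\circ\|^2+O/h$. Multiplying (10) by $ap_0=1/m$ gives
$$a^2a_{\min}^2p_0\le C\omega+C(p_0/h)\,O. \tag{12}$$

On the other hand, $S(\alpha)\le e^{-p_0\alpha}$, so $F\ge F_{p_0}$ by (8). Hence $\langle f^\circ,r_1(f)\rangle\le p_0\|f^\circ\|^2-O$ and $\|z\|_A^2\ge V(p_0)$. By (9) and Lemma 1(c), every $l\ge2$ satisfies
$$-\mathcal C_l(f)\ge O+cn^{-1/2}\log n.$$
Since $p'\le0$ at $t_0$, we have $\Lambda\le p_0$. The definition of $\Lambda$ then gives $a^2a_{\min}^2p_0\ge O+cn^{-1/2}\log n$, which contradicts (12). ∎

### A.3 A Lyapunov function

**Lemma 4.** *We have $t_*=\infty$ and $\tau\to\infty$ as $t\to\infty$. Moreover, $\|f-f^*\|_0^2\lessapprox n^{-1/2}$ for all sufficiently large $t$.*

*Proof.* Let $R=\|f-f^*\|_A^2$ and $J(f)=R-2\langle f-f^*,\zeta_1\rangle$. Then $J$ differs from $2\,\mathrm{Loss}_1$ by a constant, and
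$$\mathcal C_1(f)=\langle f^*,r_1(f)\rangle+\langle f-f^*,\zeta_1\rangle-R.$$
Lemmas 1–3 give $\|f-f^*\|_0\lessapprox\sqrt R+n^{-1/4}$. By Lemma 1(a) and (6), we can therefore choose $R_0=n^{-1/2}\log^Cn$ such that $R\le R_0$ implies $J\le2R_0$, while $R\ge R_0$ implies
$$|J-R|+\max_l|\mathcal C_l-\mathcal C_1|=o(R),\qquad R\le C(\|r_1(f)\|+|\mathcal C_1|). \tag{13}$$

For $t\le1$, (11) gives $a\asymp1$, $\|f\|\le Ct$, and $\dot J\le-2a^2\|r_1(f)\|^2+o(1)$. Since $\|b_1\|\to\|\Sigma f^*\|>0$, there are constants $t_1,c_0>0$ such that $J(f)\le J(0)-2c_0$ at time $t_1$. Here $J(0)$ is the value at the zero function.

Define the loss after optimal rescaling,
$$\widetilde J(f)=\min_\gamma J(\gamma f)=J(f)-\frac{\mathcal C_1^2}{\|f\|_A^2},\qquad\text{attained at }\ \gamma=1+\frac{\mathcal C_1}{\|f\|_A^2}.$$
For a small constant $\theta>0$, let
$$\Phi=\max\{J,\ \widetilde J+\theta^2\widetilde J_+^2\}.$$
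Then $\Phi<J(0)-c_0$ at time $t_1$.

On the set $\{J\le J(0)-c_0\}$, we have $c\le\|f\|_A\le C$ with constants independent of $\theta$. Indeed, $J(f)-J(0)=\|f\|_A^2-2\langle f,b_1\rangle$ and $|\langle f,b_1\rangle|\le C\|f\|_A$. Suppose that $3R_0\le\Phi\le J(0)-c_0$. Then $R_0\le R\le C$, and we examine the two terms of the maximum.

*If the first term attains the maximum,* then $|\mathcal C_1|\ge\theta\|f\|_A\widetilde J_+$. Either $\widetilde J\ge J/2$ or $\mathcal C_1^2\ge\|f\|_A^2J/2$, and in both cases $|\mathcal C_1|\ge c\theta R$. By (13), $\mathcal C_l=(1+o(1))\mathcal C_1$ for every $l$. Therefore
$$J'=-2\|r_1(f)\|^2+2\Lambda\mathcal C_1\le-\frac{c\theta^2R^2}{a^2a_{\min}^2}.$$
For the given data, the denominator is bounded on $[t_1,t_*)$. To see this, multiply (10) by $a=1/(mp)$ and use $m\ge m(t_1)$, $p\ge p_0$ and $\|f\|\le\|b_1\|/p_0$.

*If the second term attains the maximum,* then $|\mathcal C_1|+|\gamma-1|\le C\theta R$. For small $\theta$, (13) gives $\|r_1(f)\|\ge cR$, while $\|r_1(\gamma f)-r_1(f)\|\le C\theta R$. Since $\langle r_1(\gamma f),f\rangle=0$, the weight decay drops out of the derivative:
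$$\widetilde J'=-2\gamma\langle r_1(\gamma f),r_1(f)\rangle\le-cR^2.$$

Thus, in the stated range, $\Phi$ decreases in $\tau$ at a rate bounded away from zero. In particular, $\|f\|_A\ge c$ on $[t_1,t_*)$. Since $f=av$ and $\|v\|^2=O(t)$, the product $ta^2$ is bounded away from zero there. Hence $t_*=\infty$ and $\tau\to\infty$. It follows that $\Phi$ eventually reaches $3R_0$ and does not exceed it again. Then $R\le4R_0$, which proves the last claim. ∎

### A.4 Proof of Theorem 2

**Step 1: Two extremal states.** By (7), (9) and Lemma 4, for large $t$ and $l\ge2$,
$$\mathcal C_l(f)=\xi_l-\xi_1+\sum_HwF(1-F)-\sum_TwF^2+o(n^{-1/2}). \tag{14}$$
Let $l_*$ minimize $\xi_l$ over $l\ge2$. For every other $l\ge2$, equations (2) and (14) show that $a_l^2-a_{l_*}^2\to\infty$. Since $m'\ge p_0m$, we have $m\to\infty$ and $a=1/(mp)\to0$. Consequently, $a_{l_*}\to0$.

The running penalty is bounded for $t\ge t_1$, because $p\le\|b_1\|/\|f\|$. Let $p_-\le p_+$ be its lower and upper limits, and put $\rho=1-p_-/p_+$. A bounded $C^1$ function approaches each of these limits along a sequence on which its derivative tends to zero. This is the fluctuation lemma of Hirsch et al. (1985). Along these sequences, $\Lambda\to p_\pm$, and so
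$$\mathcal C_{l_*}(f)=-a_{l_*}^2\Big(a^2\Lambda+\sum_{l\ge2,\,l\ne l_*}\frac{\mathcal C_l(f)}{a_l^2}\Big)\to0.$$

By Helly's theorem, we may pass to subsequences on which $S$ converges to functions $S^\pm$ satisfying
$$e^{-p_+\alpha}\le S^\pm(\alpha)\le e^{-p_-\alpha}.$$
Dominated convergence in (8) gives limits $f^\pm=\varphi^\pm(A)b_1/p_\pm$. They satisfy $\mathcal C_{l_*}(f^\pm)=0$, the bound of Lemma 4, and (14). Their filters obey
$$(1-\rho)F_{p_-}\le F^+\le F_{p_+}\le F_{p_-}\le F^-\le\frac{F_{p_+}}{1-\rho}. \tag{15}$$

**Step 2: The limits are close.** Put $B=\|f^*\|^2$. Since $F(1-F)\le1-F$, (15) gives
$$\sum_HwF^-(1-F^-)\le p_-\|f^\circ\|^2=(1+o(1))Bp_-.$$
Also, $1-F^+\ge p_+F^+/\mu$, so
$$\sum_HwF^+(1-F^+)\ge p_+\|(I-P_{n^{-1/4}})f^+\|^2\ge(1-o(1))Bp_+.$$
The last inequality uses Lemma 1(b) and $n^{1/8}\|f^+-f^\circ\|_A=o(1)$. Substituting in (14), we obtain
$$V(p_-)-(1+o(1))Bp_-\le\Delta+o(|\Delta|), \tag{16}$$
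$$V(p_+)-(1-o(1))Bp_+\ge\Delta-o(|\Delta|). \tag{17}$$

Recall that $V$ is decreasing and $V(p_1)=o(|\Delta|)$. If $\Delta<0$, then (16) gives $p_-\ge(1-o(1))|\Delta|/B>p_1$. Together with (17), this yields
$$p_\pm=(1+o(1))|\Delta|/B,\qquad V(p_\pm)=o(|\Delta|). \tag{18}$$
If $\Delta>0$, then (17) forces $p_+<p_1=o(\Delta)$. Both inequalities and Lemma 1(c) now yield
$$V(p_\pm)=(1+o(1))\Delta,\qquad p_\pm\asymp(n\Delta)^{-s}. \tag{19}$$
In this case, $F_{p_-}-F_{p_+}\ge\rho F_{p_-}(1-F_{p_-})$ gives $c\rho\Delta\le V(p_-)-V(p_+)=o(\Delta)$. Hence $\rho=o(1)$ in both cases.

**Step 3: The limits are equal.** We may take $\rho\le1/2$. Let $G=F^--F^+$ and $Q=\sum wGF_{p_-}$, with the sum over all indices. By (15),
$$\rho F_{p_-}(1-F_{p_-})\le G\le3\rho F_{p_-}.$$
We claim that
$$Q\ge c\rho|\Delta|. \tag{20}$$
For $\Delta>0$, this follows from the tail sum, Lemma 1(c) and (19). For $\Delta<0$, the head sum is at least $\rho p_-\sum_HwF_{p_-}^3/\mu=(1+o(1))\rho p_-B$, and (18) applies.

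Put $z^\pm=f^\pm-f^\circ$. Subtracting the two identities (7) gives
$$\sum wG\,(F^++F^--\mathbf 1_H)=E_{l_*}(z^-)-E_{l_*}(z^+). \tag{21}$$
Since $F^++F^-\ge\frac32F_{p_-}$, the factor in parentheses is at least $F_{p_-}/3$, except on head indices with $\mu_k<9p_-$. On those indices it is at least $F_{p_-}/3-1$. By Lemma 1(b), (20) and $p_-\le C|\Delta|$, the left side of (21) is therefore at least
$$Q/3-27\rho p_-\|P_{9p_-}f^\circ\|^2\ge(1/3-o(1))\,Q.$$

For the right side, write $\bar z=f^--f^+=u(A)b_1$, where
$$u(\mu)=\frac{\rho}{p_-}\varphi^+(\mu)+\frac1{p_-}\int_0^\infty\mu e^{-\mu\alpha}\,[S^+(\alpha)-S^-(\alpha)]\,d\alpha.$$
The function $\mu\mapsto\mu e^{-\mu\alpha}$ has total variation at most $1/\alpha$, and $|S^+-S^-|\le(p_+-p_-)\alpha e^{-p_-\alpha}$. Hence $u$ has total variation at most $3\rho/p_0$, and Lemma 2 applies with $\kappa=3\rho$.

We also have $\|\bar z\|_A^2=\sum wG^2\le3\rho Q$ and $\|z^\pm\|_0\lessapprox n^{-1/4}$. By Lemmas 1(a) and 2, the right side of (21) satisfies
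$$\big|\langle\bar z,\Xi_{l_*}\rangle+\langle\bar z,(A-\Sigma_{l_*})(z^++z^-)\rangle\big|\le n^{-1/4-c}\big(\sqrt{\rho Q}+\rho n^{-1/4}\big)\le o(1)\,Q,$$
where the last step uses (20). Therefore $Q=0$, and so $\rho=0$.

**Step 4: The limit and its risk.** We have shown that $p$ converges to some $\widehat\lambda\ge p_0$. By (8), $f\to\widehat f^{(1)}=(A+\widehat\lambda)^{-1}b_1$. Step 1 and (14) give $\min_{l\ge2}\mathcal C_l(\widehat f^{(1)})=0$. Since $r_1(\widehat f^{(1)})=\widehat\lambda\widehat f^{(1)}$, equation (2) gives the stated growth of $\|W_1\|^2=\|v\|^2$. The orders of $\widehat\lambda$ are given by (18) and (19).

Finally,
$$\sum_Hw(1-F_{\widehat\lambda})^2\le\widehat\lambda\,\big(\|P_{n^{-1/4}}f^\circ\|^2+n^{1/4}\widehat\lambda\|f^\circ\|^2\big)=o(|\Delta|).$$
Hence $\|\widehat f^{(1)}-f^\circ\|_A^2=V(\widehat\lambda)+o(|\Delta|)=\Delta_++o(|\Delta|)$. Lemmas 1 and 4 allow us to replace $f^\circ$ by $f^*$ and $A$ by $\Sigma$ at a cost of $o(|\Delta|)$. ∎

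### A.5 Proof of Theorem 1

Exactly one rotation has $\Delta_j>0$, and for it $\Delta_j=\xi_{(2)}-\xi_{(1)}$. By Theorem 2, the other rotations have $L^2$ error $o_p(n^{-1/4})$. The triangle inequality gives
$$\mathcal R(\widehat f)=L^{-2}(\xi_{(2)}-\xi_{(1)})+o_p(n^{-1/2}).$$
The result follows because $\sqrt n\,(\xi_1,\dots,\xi_L)\Rightarrow\sqrt L\,\sigma\|f^*\|_{L^2}(Z_1,\dots,Z_L)$. ∎

### A.6 Proof of Theorem 3

Write $f=\widehat f^{(1)}$. The ridge equation $A(f-f^*)=\zeta_1-\widehat\lambda f$ gives
$$\langle f-f^*,g\rangle_{L^2}=\langle g,\zeta_1\rangle-\widehat\lambda\langle g,f\rangle+\langle(\Sigma-A)g,f-f^*\rangle.$$
The last term is $o(n^{-1/2})$, by Lemma 2 for $f-f^\circ$ and by (5) and Lemma 1(b) for $f^\circ-f^*$.

If $\Delta<0$, then $h\le\widehat\lambda=o(n^{-1/4})$. By (4) and Lemma 1(b), both terms of
$$f-f^*=(A+\widehat\lambda)^{-1}\zeta_1-\widehat\lambda(A+\widehat\lambda)^{-1}f^*$$
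tend to zero in $\mathcal H$. If $\Delta>0$, then $\widehat\lambda\lessapprox p_0$, and Lemma 4 gives $\widehat\lambda\|f\|\lessapprox\sqrt{p_0}\,n^{-1/4}=o(n^{-1/2})$. In both cases,
$$\widehat\lambda\langle g,f\rangle=\frac{\langle g,f^*\rangle}{\|f^*\|^2}\,(\xi_1-\xi_{(1)})+o(n^{-1/2}).$$
Averaging over the rotations proves the expansion.

The pairs $(\langle g,\zeta_l\rangle,\xi_l)$ are i.i.d. across folds and asymptotically normal. In the Gaussian limit, their average is independent of their differences, which gives the stated law. ∎
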